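# Matroids and exact winner-take-all competition between groups of neurons in lateral inhibitory networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Lateral inhibition can make groups of neurons compete, but the winner usually depends on the initial state and need not be the group with the largest input. We determine when this can be avoided. We consider threshold-linear networks with any number of interneurons, in which the stimulus reaches only the competing neurons and the losers are silent. A steady state counts as stable if it is asymptotically stable or, for symmetric weights, a local minimum of the energy. There is such a network whose stable states select the best group for almost every input if and only if the groups and their subsets form a matroid. For every matroid we construct a globally convergent excitatory-inhibitory network that transmits the inputs of the best group unchanged and silences all other neurons. For every other collection, symmetric networks of any size miss the optimum by a fixed factor in the worst case. For the nondegenerate collections of Xie, Hahnloser and Seung we find the best factor exactly, and attain it without interneurons.

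---

A winner-take-all network is meant to find the largest of its inputs. Xie, Hahnloser and Seung extended this competition from single neurons to overlapping groups [1]. Under a nondegeneracy condition, their network keeps the active neurons inside one group. It gives much less control over which group that is. For disjoint groups, any group can win if its total input exceeds a certain multiple of the largest input to a single neuron. Later work related forbidden sets to multistability [2], asked which collections of sets can be stored [3], and described the stable states under uniform input [4]. Correct selection is known in special cases, notably $k$-winners-take-all [5]. Could better wiring, perhaps with many interneurons, always make the best group win?

In this paper we show that the answer is decided by the exchange property of matroids. We assume that the stimulus enters only through the competing neurons, that losers are exactly silent, and that the answer is read from a stable steady state. Every matroid then admits an exact competition, and no other collection does. The obstruction is that a silent neuron reveals only that its input lies below the inhibition it receives. For symmetric networks, matroids are needed even if we drop the demand that the best group win, and ask only for a maximal winning set that does not depend on the initial state. For the collections treated in [1], we compute the best guarantee that any symmetric network can offer.

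The result recalls the theorem of Rado and Edmonds that the greedy algorithm is optimal precisely on matroids [6]. That theorem concerns one algorithm, whereas here the weights and size of the network are unrestricted. Bruck and Goodman proved limits on optimization by networks, but for hard problems, polynomial size, and under complexity assumptions [7]. Our limits are unconditional and already apply to three competing neurons. Recent work bounds the size of feedforward networks that compute the weight of an optimal matroid basis [8, 9]. Those networks see every input, so the present obstruction does not arise. Our view of inhibition as a price, and the method of covering inputs by price boxes, are borrowed from auction theory [10, 11].

## 1 Basic definitions

Let groups of $n$ *principal neurons* be given, with each neuron in some group. A set is *admissible* if it lies within a group. Let $\Delta$ be the collection of admissible sets, and $k$ the size of the largest group. We write $b(I)=\sum_{i\in I}b_i$, and $I+j$ and $I-j$ for adding and removing an element. The largest group input is

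$$B(b)=\max_{I\in\Delta}b(I).$$

A unique maximizer is called the *best set*. It consists of the positively driven neurons of a group whose total positive input is largest.

**Definition 1** *$\Delta$ is a* matroid *if, whenever $I,I'\in\Delta$ and $|I|<|I'|$, some $j\in I'\setminus I$ has $I+j\in\Delta$.*

In a matroid, the *rank* $\operatorname{rk}F$ is the size of the largest admissible subset of $F$. A *flat* is a set whose rank increases when any other neuron is added. Every set lies in a unique flat of the same rank, its *closure*. We use two classical facts.

- **Greedy selection** [6]. In a matroid, $B(b)$ is attained by repeatedly choosing the neuron of largest input outside the closure of those already chosen, as long as that input is positive. Consequently $B(b)=\int_0^\infty \operatorname{rk}\{j:b_j\ge s\}\,ds$. The maximizer is unique if the entries of $b$ are distinct and nonzero.
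- **Local exchange** [12, Theorem 39.1]. If $\Delta$ is not a matroid, there are a set $R$ and distinct neurons $u,v,w\notin R$ such that

$$R+u,\ \ R+v+w\in\Delta,\qquad R+u+v,\ \ R+u+w\notin\Delta. \tag{1}$$

A network consists of the principal neurons, with activities $x$, and $h\ge0$ *interneurons*, with activities $y$. Its state $z=(x,y)$ evolves in the nonnegative orthant by

$$\dot z+z=[Wz+(b,c)]^+, \tag{2}$$

where $[s]^+=\max\{s,0\}$. The real matrix $W$ and the biases $c$ are arbitrary but fixed, and the input $b$ ranges over $\mathbb R^n$.

Put $A=\mathrm{Id}-W$. A state is steady exactly when $Az\ge(b,c)$, with equality on the support of $z$. The *active set* $\sigma$ is the support of $x$. We call $p_j(z)=(Az)_j$ the *inhibition* of principal neuron $j$. At a steady state,

$$b_j\le p_j(z)\ \text{ for all } j,\qquad b_i=p_i(z)\ \text{ for } i\in\sigma. \tag{3}$$

If $W$ is symmetric, the network has the energy

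$$E_b(z)=\tfrac12z^TAz-b^Tx-c^Ty .$$

A steady state is *stable* if it is asymptotically stable, or if $W$ is symmetric and the state is a local minimum of $E_b$. Continuous attractors are therefore allowed in symmetric networks. Except in Section 6, we require of every network that, for almost every $b$, its trajectories are bounded and it has a stable state.

**Definition 2** *A network has* ratio *$\rho\ge1$ if, for almost every $b$, every stable state has an active set $\sigma\in\Delta$ with $\rho\,b(\sigma)\ge B(b)$. It is* exact *if it has ratio 1.*

**Definition 3** *A network is* history-independent *if, for almost every $b$, all stable states have the same active set, and this set is maximal among the admissible subsets of $\{i:b_i>0\}$.*

Definition 3 does not say how the winner is chosen. Maximality means only that no positively driven neuron is silenced needlessly.

For a given network we will discard finitely many null sets of inputs. Call $b$ *generic* if it avoids them and if, for each $\sigma$, so do almost all inputs that agree with $b$ on $\sigma$. By Fubini's theorem, almost every input is generic. So is almost every input that agrees with a generic one on a given set.

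## 2 Global stability

We first record two standard properties of symmetric networks (compare [2, 13]). A global minimum of the energy will be called a *ground state*.

**Lemma 1** *Let $W$ be symmetric, and fix $b$.*

1. *If all trajectories are bounded, there is a ground state.*
2. *If $A$ is positive semidefinite and there is a steady state, every trajectory converges to a ground state. If the steady state is unique, it is globally asymptotically stable.*

**Proof:** With $g=\nabla E_b$, Eq. (2) reads $\dot z_l=-\min\{z_l,g_l\}$, so $\dot E_b\le-\|\dot z\|^2$. In particular, asymptotically stable states are local minima.

- A bounded trajectory has a steady limit point, whose energy is at most the initial energy. Steady states $z,z'$ with the same support both have energy $-\frac12z^TAz'$. So the steady states have finitely many energies, and the least of these is the global minimum.
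- By convexity, the steady states are the ground states. Let $z^*$ be one, and put $L=E_b(z)-E_b(z^*)+\frac12\|z-z^*\|^2$. Since $\dot z+g=[g-z]^+$ and $\dot z+z=[z-g]^+$, we have $(\dot z+g)^T(\dot z+z-z^*)\le0$. Hence
$$\dot L\le-g^T(z-z^*)\le E_b(z^*)-E_b(z)\le 0.$$
Thus $z^*$ is Lyapunov stable and trajectories are bounded. Taking for $z^*$ a steady limit point of the trajectory gives $L\to0$. ∎

For a symmetric network and a set $\sigma$, define

$$V_\sigma(b)=-\inf\{E_b(z):x_j=0\text{ for }j\notin\sigma\}.$$

This function depends only on $b_\sigma$, is convex and nondecreasing in $b$, and is nondecreasing in $\sigma$. It is finite almost everywhere by Lemma 1, and therefore finite and continuous everywhere. The active set of a ground state maximizes $V_\sigma(b)$ over all sets $\sigma$.

## 3 Relationship between exact competition and matroids

Our main result identifies the groups between which a true winner-take-all competition can be held.

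**Theorem 1** *For any collection of groups, these five statements are equivalent:*

1. *$\Delta$ is a matroid.*
2. *Some network, symmetric or not, is exact.*
3. *For every $\rho>1$, some symmetric network has ratio $\rho$.*
4. *Some symmetric network is history-independent.*
5. *There is a network that, for every input with distinct nonzero entries, has a globally asymptotically stable state with $x_i=b_i$ on the best set and $x_i=0$ elsewhere. It can be chosen symmetric. Alternatively, it can be chosen with excitatory principal neurons and inhibitory interneurons.*

The proof rests on four lemmas. The first describes how little a stable state knows about its silent neurons.

**Lemma 2** *Let $z$ be a stable state for a generic input $b$, with active set $\sigma$.*

1. *The state $z$ is stable for every $b'$ with $b'_\sigma=b_\sigma$ and $b'_j<p_j(z)$ for $j\notin\sigma$.*
2. *If the network has ratio $\rho$, then $B(p(z))\le\rho\,b(\sigma)$.*
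3. *Over all generic inputs that agree with $b$ on $\sigma$, there are in total at most $2^h$ asymptotically stable states with active set $\sigma$.*
4. *Suppose that $W$ is symmetric and $z$ is a ground state. If $b'_\sigma=b_\sigma$ and some ground state for $b'$ has active set $\sigma$, then $z$ is also a ground state for $b'$.*

**Proof:** Suppose first that $z$ is a local minimum of an energy. Near $z$ we have $\partial E_{b'}/\partial x_j=p_j-b'_j>0$ for $j\notin\sigma$, so setting these coordinates to zero does not raise $E_{b'}$. Once they vanish, $E_{b'}=E_b$. This proves statement 1 for local minima.

Now fix a set $S$ of neurons whose principal part is $\sigma$. Let $Z$ be the polyhedron of states that vanish outside $S$, satisfy $Az=(b,c)$ on $S$, and satisfy $(Az)_l\ge c_l$ for the interneurons outside $S$. It depends on the input only through $b_\sigma$. A point of $Z$ is steady exactly when $b_j\le p_j$ for all $j\notin\sigma$.

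The vectors $(b_j)_{j\notin\sigma}$ for which $Z$ contains a steady state form a convex set, whose boundary is null. As $b_\sigma$ varies these boundaries form a semialgebraic set, which is null by Fubini's theorem. We discard it for each $S$.

Let $z$ be asymptotically stable with support $S$. Since $b$ is not on the boundary, some $z'\in Z$ has $p_j(z')>b_j$ for all $j\notin\sigma$. The segment from $z$ to $z'$ consists of steady states, and $z$ is isolated, so $z=z'$. All points of $Z$ near $z$ are then steady, so $Z=\{z\}$. There are $2^h$ choices of $S$, which gives statement 3. The silent principal neurons are strictly below threshold for both $b$ and $b'$, so the two vector fields agree near $z$. This completes statement 1.

For statement 2, apply Definition 2 to $z$ at generic inputs $b'$ as in statement 1, and let $b'\to p(z)$. For statement 4, let $z'$ be the given ground state for $b'$. Then $E_{b'}(z)=E_b(z)\le E_b(z')=E_{b'}(z')$. ∎

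**Lemma 3** *Suppose that $\Delta$ is not a matroid. A network with $h$ interneurons and ratio $\rho$ satisfies*

$$\rho\ge1+\frac1{(2^{h+1}+1)(k-1)}.$$

*If it is symmetric, then $\rho\ge1+\dfrac1{3(k-1)}$, whatever the value of $h$.*

**Proof:** Take $R,u,v,w$ from Eq. (1). Put $\sigma=R+u$ and $\ell=|\sigma|\le k-1$, and write $\rho=1+\varepsilon$. Let $N=1$ for a symmetric network and $N=2^h$ otherwise. If the lemma fails, we can choose $\gamma$ with

$$\varepsilon\ell<\gamma<1/(2N+1).$$

Fix a generic $b_\sigma$ very close to the vector of ones. Consider its generic completions with

$$b_v,b_w>0,\qquad b_v+b_w<1-\gamma,\qquad b_j<-2\ \text{ for all other } j\notin\sigma .$$

An admissible set other than $\sigma$ either omits a neuron of $\sigma$, or properly contains $\sigma$ and avoids $v$ and $w$. In both cases its input is at most $\ell-\gamma$, up to an error that vanishes as $b_\sigma$ approaches the vector of ones. Since $\rho(\ell-\gamma)<\ell$, every stable state for these inputs has active set $\sigma$.

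By Lemma 2, each such state satisfies $b(R)+p_v+p_w\le\rho\,b(\sigma)$, and hence $p_v+p_w\le1+\gamma$. By statements 3 and 4 of that lemma, we can list at most $N$ of these states so that each input under consideration has a steady state on the list. In the symmetric case one ground state suffices.

By Eq. (3), the corresponding closed quadrants $\{b_v\le p_v,\ b_w\le p_w\}$ cover a dense subset of the triangle $b_v,b_w\ge0$, $b_v+b_w\le1-\gamma$. They therefore cover its hypotenuse. There $b_v$ ranges over an interval of length $1-\gamma$. One quadrant covers only the values $1-\gamma-p_w\le b_v\le p_v$, an interval of length at most $2\gamma$. Thus $2\gamma N\ge1-\gamma$, contrary to the choice of $\gamma$. ∎

**Lemma 4** *If a symmetric network is history-independent, then $\Delta$ is a matroid.*

**Proof:** The functions $V_\sigma$ have two further properties.

(i) *If $b_j\le0$, then $V_{\sigma+j}=V_\sigma$.* We may assume $j\notin\sigma$. For a generic input that is negative outside $\sigma$, the active set of a ground state lies in $\sigma$. This gives the equality, and continuity extends it.

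(ii) *If $\tau\subsetneq\sigma\in\Delta$, then $V_\tau<V_\sigma$ for almost every $b_\sigma>0$.* With negative inputs outside $\tau$, a ground state has active set $\tau$ and energy $-V_\tau$. If $V_\tau=V_\sigma$, this is also a ground state when the input equals $b_\sigma$ on $\sigma$ and is negative elsewhere. That contradicts maximality of the active set.

Suppose that Eq. (1) holds, and put $T=R+u+v+w$. Let $O$ be the open set of inputs that are positive on $T$, negative elsewhere, and satisfy

$$V_{T-e}<V_R\ \ (e\in R),\qquad \max\{V_{R+v},V_{R+w}\}<V_{R+u}<V_{R+v+w}. \tag{4}$$

To see that $O$ is nonempty, fix $b_R>0$, generic also for the null sets in (ii). By (i), (ii) and continuity, the first inequalities hold whenever $b_u,b_v,b_w$ lie in some interval $[0,\delta]$. As $b_u$ crosses this interval, $V_{R+u}$ rises continuously from $V_R$ to a larger value $V'$. By (i) and (ii), there are small positive $b_v,b_w$ with

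$$V_R\le\max\{V_{R+v},V_{R+w}\}<V_{R+v+w}<V'.$$

The intermediate value theorem now supplies $b_u$.

Choose a generic $b\in O$ that remains generic when the sign of $b_v$ or of $b_w$ is reversed. Reverse the sign of $b_w$. The active set of a ground state is then an admissible subset of $R+u+v$. By Eq. (4) it contains $R$ and is not contained in $R+v$, so it equals $R+u$. The same holds if we reverse $b_v$ instead.

By Lemma 2, a single state $z$ with active set $R+u$ is a ground state for both modified inputs. Equation (3) then gives $p(z)\ge b$. Lower the entries of $b$ outside $R+u$ slightly, to obtain a generic $b'\in O$. By Lemma 2, $z$ is stable for $b'$. But $V_{R+u}<V_{R+v+w}$ at $b'$, so a ground state for $b'$ has a different active set. This contradicts history-independence. ∎

We turn to the construction. Given a matroid, introduce one interneuron for each nonempty flat $F$, and define

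$$M_{FG}=\begin{cases}\operatorname{rk}F-\frac14&\text{if }F\ne G\text{ and }\operatorname{rk}F=\operatorname{rk}G,\\[2pt] \min\{\operatorname{rk}F,\operatorname{rk}G\}&\text{otherwise.}\end{cases}$$

The network is

$$\dot x_i+x_i=\Big[b_i+x_i-\sum_{F\ni i}y_F\Big]^+,\qquad \dot y_F+y_F=\Big[x(F)+y_F-\sum_GM_{FG}\,y_G\Big]^+. \tag{5}$$

Each interneuron is excited by the members of its flat and inhibits them in return. It also inhibits the other interneurons, and its net self-connection is $1-\operatorname{rk}F\le0$. All weights are multiples of $1/4$, of magnitude at most $k$.

**Lemma 5** *For every input with distinct nonzero entries, Eq. (5) has a globally asymptotically stable state, in which $x_i=b_i$ on the best set and $x_i=0$ elsewhere.*

**Proof:** We need two properties of $M$. Distinct flats of equal rank are incomparable, and their intersection has smaller rank. Hence

$$M_{FG}\ge\operatorname{rk}(F\cap G),\quad\text{with equality if }F\subseteq G. \tag{6}$$

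Also, $M$ is positive definite. For a real vector $y$, put $\mu_l=\sum_{\operatorname{rk}F=l}y_F$ and $s_l=\mu_l+\dots+\mu_k$, with $s_{k+1}=0$. Since $\mu_l^2\le2s_l^2+2s_{l+1}^2$,

$$y^TMy=\sum_{l=1}^k s_l^2-\tfrac14\sum_{l=1}^k\mu_l^2+\tfrac14\|y\|^2\ge\tfrac14\|y\|^2 .$$

*The steady state.* Let greedy selection choose $i_1,\dots,i_r$. Let $F_l$ be the closure of $\{i_1,\dots,i_l\}$, with $F_0=\emptyset$. Define $z^*$ by

$$x^*_{i_l}=b_{i_l},\qquad y^*_{F_l}=b_{i_l}-b_{i_{l+1}}>0,$$

where $b_{i_{r+1}}$ means zero and all other coordinates vanish.

A neuron in $F_l\setminus F_{l-1}$ receives inhibition $b_{i_l}$. This strictly exceeds its input unless the neuron is $i_l$. A neuron outside $F_r$ has negative input and zero inhibition. So Eq. (3) holds, strictly for the losers. For the interneurons, Eq. (6) gives

$$(My^*)_F\ge\sum_l\big|F\cap\{i_1,\dots,i_l\}\big|\,y^*_{F_l}=x^*(F),$$

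with equality for $F=F_1,\dots,F_r$. Therefore $z^*$ is steady.

*Convergence.* We use a Lyapunov function of the Lur'e type, as in [14]. Let $\psi=Wz+(b,0)$ be the synaptic drive, $\psi^*$ its value at $z^*$, and $\phi=[\psi]^+-z^*$. Then

$$\dot z=-(z-z^*)+\phi,\qquad\dot\psi=-(\psi-\psi^*)+W\phi. \tag{7}$$

Set

$$L=\sum_l\int_{\psi^*_l}^{\psi_l}\big([s]^+-z_l^*\big)\,ds\ \ge\ \tfrac12\|\phi\|^2 .$$

The coupling between $x$ and $y$ is antisymmetric, and the principal block of $A$ vanishes. So $\phi^TA\phi=\phi_y^TM\phi_y$, and

$$\dot L=-\phi_y^TM\phi_y-[\psi]^+\cdot[-\psi^*]^+-z^*\cdot[-\psi]^+\le0 .$$

Thus $\phi$ stays bounded, and stays small if $z$ starts near $z^*$. By Eq. (7), trajectories are bounded and $z^*$ is Lyapunov stable.

Consider a compact invariant set on which $\dot L=0$. There $\phi_y=0$. Also $\phi_j=0$ for every loser $j$, because $\psi^*_j<0$. Since $y^*_{F_l}>0$, the drive $\psi_{F_l}$ is constantly equal to $\psi^*_{F_l}$. Equation (7) then gives $\phi_{i_1}+\dots+\phi_{i_l}=0$ for each $l$. Hence $\phi=0$, and the invariant set is $\{z^*\}$. LaSalle's principle finishes the proof. ∎

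The vector $y^*$ is Edmonds' dual solution for greedy selection [6], and the response $x^*$ is related to convex relaxations of combinatorial sparsity [15]. The role of $M$ is to make that dual solution the unique resting state of a network with pairwise connections.

**Proof of Theorem 1:**

- $(1)\Rightarrow(5)$: Lemma 5 gives the excitatory-inhibitory network. For a symmetric one, write $(Cx)_F=x(F)$, and take interneurons $s$ with the convex energy
$$E_b(x,s)=\tfrac12(Cx+s)^TM^{-1}(Cx+s)-b^Tx .$$
Put $y=M^{-1}(Cx+s)$. A state is steady exactly when $x$ and $C^Ty-b$ are nonnegative and orthogonal, and so are $y$ and $s=My-Cx$. These are the steady state conditions of Eq. (5). The steady state is therefore unique and has the required $x$, and Lemma 1 applies.
- $(5)\Rightarrow(2),(3),(4)$: The symmetric network has one steady state. Its active set is the best set, which is maximal among admissible sets of positively driven neurons.
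- $(2)\Rightarrow(1)$ and $(3)\Rightarrow(1)$ follow from Lemma 3.
- $(4)\Rightarrow(1)$ is Lemma 4. ∎

## 4 The potential winners

When the best group cannot always win, we can still ask how poor the winner may be. As in [1], let $J_{ij}=1$ if neurons $i$ and $j$ share no group, and $J_{ij}=0$ otherwise. The collection is *nondegenerate* if every set containing no pair with $J_{ij}=1$ is admissible. This is equivalent to the definition in [1], and describes exactly the collections stored there without spurious permitted sets.

Let $\Gamma_i=\{i\}\cup\{j:J_{ij}=1\}$, and define

$$\Lambda=\min_{\omega>0}\ \max_i\ \max_{I\in\Delta,\ I\subseteq\Gamma_i}\frac{\omega(I)}{\omega_i}. \tag{8}$$

The minimum exists because $\omega$ can be normalized separately on each connected component of $J$, and the objective bounds $\omega_j/\omega_i$ whenever $J_{ij}=1$.

**Theorem 2** *For any collection of groups, a symmetric network with ratio $\rho$ has $\rho\ge\Lambda$, however many interneurons it contains. If the collection is nondegenerate, ratio $\Lambda$ is attained without interneurons by*

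$$\dot x_i+x_i=\Big[b_i+(1-\omega_i^2)x_i-\sum_j\omega_i\omega_jJ_{ij}x_j\Big]^+, \tag{9}$$

*where $\omega$ is a minimizer in Eq. (8).*

**Proof:**

- *Lower bound.* Consider a generic input with $b_i=t>0$ and all other entries below $-t$. Only $\{i\}$ has positive total input, so it is the active set of a ground state. That state shows that $V_{\{i\}}(t')\ge V_{\{i\}}(t)+(t'-t)x_i$, with $x_i>0$. Hence $V_{\{i\}}$ is strictly increasing and unbounded on $t>0$. We can therefore choose $\omega>0$ so that all the numbers $V_{\{i\}}(\omega_i)$ are equal.

  Fix $i$ and a generic $t>\omega_i$, and let $z$ be a ground state as above. Suppose that $J_{ij}=1$. Take a generic input with $b_i=t$, with $b_j=s\in(0,\omega_j)$, and with all other entries below $-t-s$. The active set of a ground state is $\{i\}$ or $\{j\}$. It must be $\{i\}$, since $V_{\{j\}}(s)<V_{\{i\}}(t)$. By Lemma 2, $z$ is a ground state for this input too, so $p_j(z)\ge s$.

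  It follows that $p_j(z)\ge\omega_j$ throughout $\Gamma_i$. For admissible $I\subseteq\Gamma_i$, Lemma 2 gives $\omega(I)\le B(p(z))\le\rho t$. Letting $t$ decrease to $\omega_i$ proves that $\Lambda\le\rho$.

- *Upper bound.* In Eq. (9), $A_{ij}=\omega_i\omega_j(\delta_{ij}+J_{ij})$. The energy is coercive on the orthant, so trajectories are bounded and a ground state exists. Suppose that the numbers $b_i/\omega_i$ are distinct, and let $x$ be a local minimum with active set $\sigma$. The submatrix $A_\sigma$ is positive semidefinite.

  If $i,j\in\sigma$ and $J_{ij}=1$, the vector $a=e_i/\omega_i-e_j/\omega_j$ has $a^TAa=0$. Then $A_\sigma a=0$, so $b^Ta=x^TAa=0$, which we have excluded. By nondegeneracy, $\sigma$ is admissible. Moreover $x_i=b_i/\omega_i^2>0$ on $\sigma$. For any $I\in\Delta$,
$$b(I)\le p(I)=\sum_{i\in\sigma}b_i\,\frac{\omega(I\cap\Gamma_i)}{\omega_i}\le\Lambda\,b(\sigma).\qquad∎$$

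The last step is a charging argument familiar from local search for independent sets [16]. With $\omega_i^2=1-\alpha$ for all $i$, Eq. (9) is the network of [1] with self-excitation $\alpha$, at the critical inhibition strength $\beta=1-\alpha$. Thus, once one gain per neuron is adjusted, the connectivity learned in [1] has the best ratio of all symmetric networks.

## 5 The number of interneurons

A matroid can have exponentially many flats. If we ask only for the correct active set, and give up the response $x_i=b_i$, a much smaller network often suffices. Let $P$ be the convex hull of the indicator vectors of the admissible sets. An *extended formulation* of size $q$ is a description

$$P=\{\theta\in\mathbb R_+^n:\ T\theta+Dy=d\ \text{ for some }y\in\mathbb R_+^q\}.$$

**Theorem 3** *Let $\Delta$ be a matroid whose polytope $P$ has an extended formulation of size $q$. Then there is an exact symmetric network with $q+1$ interneurons. For every input with distinct nonzero entries, each trajectory converges to a steady state whose active set is the best set.*

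The idea is to credit each neuron with a small fictitious activity. This forces the level sets of the inhibition to be flats, by the correspondence between loopless faces of $P$ and chains of flats [17].

**Proof:** Take interneurons $y\in\mathbb R^q_+$ and $t\ge0$. Let $\eta=1/(4n)$, let $\mathbf 1$ be the vector of ones, and define the convex energy

$$E_b=\tfrac12t^2+\tfrac K2\|f\|^2-b^Tx,\qquad f=T(x+\eta t\mathbf 1)+Dy-td .$$

Hoffman's theorem [18] bounds the distance to a nonempty polyhedron by a constant times the violation of its defining constraints. Apply it once for each possible support of $y$. We obtain $H>0$ such that, for every state, there is $(\theta',y',t')\ge0$ with

$$T\theta'+Dy'=t'd,\quad\operatorname{supp}y'\subseteq\operatorname{supp}y,\quad|\theta'_i-x_i-\eta t|\le\delta,\quad|t'-t|\le\delta,$$

where $\delta=H\|f\|$. Choose $K=(8nH/\eta)^2$.

We have $\theta'\in t'P$, even when $t'=0$, since $P$ is bounded. So $x_i\le t+2\delta$, and $E_b$ is bounded below. A quadratic function that is bounded below on a polyhedron attains its minimum [19]. By Lemma 1, it remains to show that every ground state has the best set as its active set $\sigma$. This is clear if $b<0$, so let $b_{\max}=b_{i_0}>0$ be the largest input.

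*The residual is small.* Optimality under rescaling of the state gives $b^Tx=S^2$ and $E_b=-S^2/2$, where $S=(t^2+K\|f\|^2)^{1/2}$. Since $\eta\mathbf 1+e_{i_0}/2\in P$, there is a state with $t=b_{\max}/2$, $x=te_{i_0}/2$ and $f=0$. Its energy is $-b_{\max}^2/8$, so $b_{\max}\le2S$. For the ground state it follows that

$$S^2\le2Sn(t+2\delta),\qquad\delta\le HS/\sqrt K=\eta S/(8n).$$

Hence $0<S\le4nt$ and $\delta\le\eta t/2$. The point $\theta=\theta'/t'\in P$ is therefore strictly positive, and $\theta_i<2\eta<1/n$ for $i\notin\sigma$.

*The point $\theta$ maximizes the inhibition.* Here $p=KT^Tf$. At a steady state $D^Tf\ge0$, with equality on the support of $y$. If $\tilde\theta\in P$ has witness $\tilde y$, then

$$p^T\tilde\theta=Kf^T(d-D\tilde y)\le Kf^Td,$$

with equality for $\theta$. Thus $\theta$ is an average of admissible sets $I$ with $p(I)=B(p)$. Every neuron lies in one of these sets, which also shows that $p\ge0$.

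*The active set is best.* For $s>0$ put $F_s=\{j:p_j\ge s\}$. By the integral formula for $B(p)$, every maximizing $I$ has $|I\cap F_s|=\operatorname{rk}F_s$. Hence $\theta(F_s)=\operatorname{rk}F_s$. Each $j\notin F_s$ lies in a maximizing $I$, and then $(I\cap F_s)+j$ is admissible. So $F_s$ is a flat.

On $\sigma$ the values $p_i=b_i$ are distinct and positive. List $\sigma$ in decreasing order of these values. Each member lies outside a flat containing its predecessors, so $\sigma\in\Delta$. Finally, $\operatorname{rk}F_s=\theta(F_s)<|\sigma\cap F_s|+1$, and ranks are integers. Therefore

$$b(\sigma)=p(\sigma)=\int_0^\infty|\sigma\cap F_s|\,ds\ge B(p)\ge B(b).\qquad∎$$

## 6 The role of stability

The impossibility results cover symmetric networks, with or without continuous attractors, and the asymptotically stable states of arbitrary networks. They cannot be extended to networks that combine asymmetry with a continuum of steady states. Primal-dual networks for linear programming [20] suggest as much. The following direct construction stores an estimate of each input in a perfect integrator.

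**Proposition 1** *For every $\Delta$ there is a system of the form (2), asymmetric and not required to have asymptotically stable states, with the following property. If the numbers $b(I)$, $I\in\Delta$, are distinct, then from every initial state $x_i$ tends to $B(b)$ on the best set and to zero elsewhere.*

**Proof:** Use interneurons $a_j^+,a_j^-$ for each $j$, and $\lambda_I$ for each nonempty $I\in\Delta$. Write $\hat b_j=x_j+a_j^+-a_j^-$, $g_j=\sum_{I\ni j}\lambda_I$ and $S=\sum_I\lambda_I$, and let

$$\dot x_j+x_j=[b_j-\hat b_j+g_j]^+,\quad\dot a_j^\pm+a_j^\pm=[\pm(\hat b_j-g_j)]^+,\quad\dot\lambda_I+\lambda_I=[\hat b(I)+\lambda_I-S]^+.$$

Then $d\hat b_j/dt=\max\{b_j-\hat b_j,-g_j\}$, so $\hat b_j$ converges monotonically to some $\bar b_j\ge b_j$. It follows that $\lambda$ is bounded and Lipschitz in time. If $\bar b_j>b_j$, then $\min\{\bar b_j-b_j,g_j\}$ is integrable, and so $g_j\to0$.

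Let $\Phi=\frac12S^2-\sum_I\bar b(I)\lambda_I$, and let $X$ be the vector field for $\lambda$ with $\bar b$ in place of $\hat b$. As in Lemma 1, $\dot\Phi\le-\|X\|^2+o(1)$, and $X$ vanishes only at minima of the convex function $\Phi$. By compactness, $\Phi$ tends to its minimum.

Every limit point of $\lambda$ therefore has $S=B(\bar b)$, and is supported on sets with $\bar b(I)=B(\bar b)$. On such a set $g_j$ does not tend to zero, so $\bar b=b$ there. Then $b(I)=B(\bar b)\ge B(b)$, and $I$ is the best set. If the limit point is zero, then $B(b)=0$ and the best set is empty. In either case $g_j$ tends to $B(b)$ on the best set and to zero elsewhere, and $x_j$ has the same limit. ∎

## 7 Examples

**Traditional winner-take-all network** Groups of one neuron form a matroid with a single nonempty flat. Equation (5) becomes the familiar circuit with one global inhibitory neuron. A nondegenerate matroid has only pairs as its minimal inadmissible sets, so it consists of separate competitions of this kind, each on its own pool of neurons. All other exact competitions involve the degenerate collections excluded in [1].

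**The degenerate triangle** The groups $\{1,2\},\{2,3\},\{1,3\}$ are the basic example on which the rule of [1] fails. They form a matroid with four nonempty flats. For $b=(3,2,1)$, Eq. (5) converges to $x=(3,2,0)$, with $y_{\{1\}}=1$ and $y_{\{1,2,3\}}=2$. More generally, if all $k$-element sets are groups, Theorem 3 gives $k$-winners-take-all with $n+2$ interneurons.

**Spanning trees** Let the neurons be the edges of a connected simple graph on $\nu$ vertices, and let the groups be its spanning trees. There can be $\nu^{\nu-2}$ groups. Martin's formulation [21] and Theorem 3 give an exact network with $O(\nu^3)$ interneurons. Polynomial size likewise suffices for every regular matroid [22].

**Disjoint groups** Let there be at least two disjoint groups, the largest having sizes $k_1\ge k_2$. Then $\Lambda=\sqrt{k_1k_2}$. For the lower bound, let $\omega'$ and $\omega''$ be the least weights in these two groups. The objective in Eq. (8) is at least both $k_2\omega''/\omega'$ and $k_1\omega'/\omega''$. For the upper bound, use weight $k_1^{-1/2}$ on the largest group and $k_2^{-1/2}$ elsewhere. Even for one neuron competing against a pair, no symmetric network has ratio below $\sqrt2$.

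**Topographic organization** Let the groups be the arcs of $d$ consecutive neurons on a ring of $n\ge3d-1$ neurons. This collection is nondegenerate [1, Corollary 2]. Every $\Gamma_i$ contains a whole group, so a neuron of least weight shows that $\Lambda\ge d$. Constant weights give $\Lambda=d$. The same ratio is achieved by activating only the most strongly driven neuron. In the worst case, no symmetric network on the ring improves on that.

**Assignment** Let the neurons form a square array with at least two rows, and let the groups be the permutations. The largest admissible subsets of $\Gamma_i$ have two elements, and the same reasoning gives $\Lambda=2$. No symmetric network in our model has ratio below 2, although the assignment problem is solvable in polynomial time.

## 8 Discussion

We have shown that, when the stimulus enters only through the competitors and losers fall silent, exact selection at stable states is possible precisely for matroids. In a matroid, the inhibition can be set so that any reason to change the winner pushes some silent neuron over threshold. In other collections, two silent neurons can jointly deserve to win while neither crosses threshold alone.

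Interneurons can hold information about the silent inputs. With asymptotically stable states, $h$ of them distinguish at most $2^h$ cases. With symmetric weights, a single ground state already limits the guarantee, whatever the size of the network. The arguments for symmetric networks in Lemmas 2–4 and the lower bound of Theorem 2 do not use the quadratic form of the energy. They hold for the local minima of any energy $\Phi(z)-b^Tx$ on the orthant, provided that $\Phi$ is continuously differentiable and a ground state exists for almost every input. Higher-order interactions therefore do not remove the obstruction.

These are worst-case statements, and they depend on the losers being unobservable. If interneurons receive the stimulus directly, one pooling cell per group can compare the group inputs. The results thus distinguish what lateral inhibition can do from what requires feedforward pooling, residual activity in the losers, or integration.

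We have not determined the best ratio for degenerate collections that are not matroids. Nor do we know whether convergent asymmetric networks can approach the exponential dependence on $h$ in Lemma 3. Finally, the weights in Eq. (5) are explicit, but we have given no local rule for learning them from the groups.
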